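# Pattern mining with Bayesian networks whose tables are estimated from the data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the search for the $n$ attribute sets on which a stream of independent records deviates most from a Bayesian network. The sampling guarantee of Jaroszewicz, Scheffer and Simovici assumes that the conditional probability tables of the network are exact. We remove this assumption: any of the tables may be defined by the unknown data distribution, which need not agree with the graph. Our algorithm keeps the guarantee on every graph, and it stops with probability one if an overlap coefficient $\kappa$, which it need not know, is finite. For $m$ attributes, tables of at most $K^*$ entries and a known overlap bound $\kappa$, it reads
$$O\big(\kappa m(\min\{K^*,m\}+\log(2/\delta))/\varepsilon^2+\kappa mK^*/\varepsilon\big)$$
records. For large $m,K^*$, small $\varepsilon,\delta$ and $n<2^{m/5}$, this is worst-case optimal up to a constant when $K^*\le m/\varepsilon$. It is optimal up to a factor $\log K^*$ when $\log K^*$ is at most a small multiple of $\sqrt m$. When all tables are estimated, $n=1$ and $\varepsilon,\delta$ are small, a sample bound valid for all data exists exactly when the graph has no v-structure.

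## 1 Introduction

A pattern is of little use to an analyst who could have predicted it. Jaroszewicz et al. (2009) therefore encode the analyst's knowledge as a Bayesian network and look for the attribute sets that it predicts worst. Their main result (Theorem 2 there) finds the $n$ most interesting sets, up to error $\varepsilon$ and with confidence $1-\delta$, from $O(m\varepsilon^{-2}\log\frac1\delta)$ samples of the data and of the network.

That theorem treats the tables of the network as exact. Usually, however, the analyst draws the graph and the tables are counted from the data. On a stream they are never known exactly, and their errors can create or hide patterns. In their Sect. 6.2 the authors observe that a rare parent configuration can defeat any fixed accuracy guarantee, and they leave estimation errors out of the theorem.

We prove a guarantee that includes these errors. There are two difficulties. First, the data need not satisfy the graph, so the errors in different tables can be strongly correlated. Second, the sample size depends on how often the data visit the table rows that the network needs, and this is unknown in advance. We handle the first by expanding the fitted network to first order with a uniformly small remainder, and the second by a sequential test. Lower bounds show how far the result can be improved.

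Section 2 discusses earlier work, and Sects. 3 and 4 define the problem. Section 5 gives the algorithm and the main theorem, and Sect. 6 the lower bounds. Section 7 concludes. The theorems are proved in the Appendices.

## 2 Previous work

### 2.1 Sampling bounds for pattern mining

The sampling algorithm for exact tables is due to Jaroszewicz and Scheffer (2005) and Jaroszewicz et al. (2009). Sharper uniform bounds for itemsets follow from VC dimension (Riondato and Upfal 2014) and Rademacher averages (Pellegrina et al. 2020). Němeček et al. (2025) estimate the largest discrepancy between two distributions over conjunctions from linearly many samples.

For exact tables, standard VC arguments give $O((m+\log\frac1\delta)/\varepsilon^2)$. Our theorem contains this case, and we do not claim it as new. These methods need samples from the distributions being compared, whereas the network we study cannot be sampled directly.

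### 2.2 Learning the tables of a fixed graph

Dasgupta (1997) gave sample bounds for a fixed graph, and Van Allen et al. (2001) derived asymptotic error bars for single queries. The closest finite-sample result we know is that of Bhattacharyya et al. (2021): with tables of size $K^*$, excess Kullback–Leibler risk $\alpha$ is reached from $\tilde O(mK^*/\alpha)$ records.

Reweighting the rows and applying Pinsker's inequality solves our problem with $\tilde O(\kappa mK^*/\varepsilon^2)$ records, provided an overlap bound $\kappa$ is known. We remove the logarithmic factors and the need to know $\kappa$. For $K^*>m$ we also gain a factor of order $\min\{K^*/m,1/\varepsilon\}$.

### 2.3 Estimation under limited overlap

For a single average treatment effect with $d$ covariate values, Zeng et al. (2024) prove a plug-in error of order $N^{-1/2}+d/N$ and a lower bound matching it up to a logarithm. Our bound has the same two-term form, for arbitrary graphs and all marginals at once. Discarding a region of poor overlap is also familiar in that field (Crump et al. 2009).

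We use the moment-matching method of Lepski et al. (1999) and Wu and Yang (2016). The first inequality of Lemma 3 is known, with other constants, from Jayram (2009) and Foster et al. (2024).

## 3 Definitions and notation

Let $Z=A_1\dots A_m$ be attributes with finite domains of size at least two, listed in a topological order of a directed acyclic graph. Write $\mathrm{par}_v$ for the parents of $A_v$. A *v-structure* is a node with two non-adjacent parents. A *row* is a pair $(v,u)$ with $u\in\mathrm{Dom}(\mathrm{par}_v)$. The table of $A_v$ has $s_v$ rows and $K_v=s_v|\mathrm{Dom}(A_v)|$ entries. Tables $q_v$ define the network distribution
$$Q(x)=\prod_v q_v(x_v\mid x_{\mathrm{par}_v}).$$

Records are drawn independently from an arbitrary distribution $P$. A finite database is sampled with replacement. For a measure $\mu$ on $\mathrm{Dom}(Z)$, let $|\mu|$ be its total mass and let $\mu_v(u)=\mu(\mathrm{par}_v=u)$. We write $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. Throughout, $\varepsilon,\delta\in(0,1)$ and $L=\ln(2/\delta)$.

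An *itemset* is an event $\{I=\mathbf i\}$ with $I\subseteq Z$. The *interestingness* of $I$ is
$$\mathcal I(I)=\max_{\mathbf i}|P(I=\mathbf i)-Q(I=\mathbf i)|.$$

**Definition 1** (Jaroszewicz et al. 2009) A collection of $n$ attribute sets is *correct* if no set outside it is more than $\varepsilon$ more interesting than any set inside it.

## 4 Framework for discovery with estimated tables

Let $F\subseteq\{1,\dots,m\}$ be the set of *fitted* nodes, $f=|F|$, and $K=\sum_{v\in F}K_v$. The tables of the other nodes are given. For $v\in F$ the table is unknown and equals
$$q_v(a\mid u)=P(A_v=a\mid \mathrm{par}_v=u).$$
Rows with $P_v(u)=0$ are filled in any fixed way. Interestingness always refers to this network $Q$, which unlimited data would produce. The original problem is the case $F=\emptyset$.

**Definition 2** For $\alpha\ge0$, the *overlap* $\kappa_\alpha$ is the least $\kappa\ge1$ for which some measure $0\le\mu\le Q$ has $|\mu|\ge1-\alpha$ and
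$$\mu_v(u)\le\kappa P_v(u)\qquad\text{for all }v\in F\text{ and all }u.$$
It is infinite if there is no such $\kappa$.

Clearly $\kappa_\alpha\le\kappa_0$. Moreover, $\kappa_0$ is finite unless the network reaches a fitted row that the data never visit.

**Lemma 1** *If all nodes are fitted and the graph has no v-structure, then $\kappa_0=1$ for every $P$.*

*Proof* This is classical (Lauritzen 1996). We show by induction that $P$ and $Q$ agree on $\{A_v\}\cup\mathrm{par}_v$. If $A_v$ has parents, let $A_w$ be the last one. The others are adjacent to $A_w$, so they are its parents. Hence $P_v=Q_v$, and multiplying by $q_v$ completes the step. ∎

## 5 Approximate discovery of interesting attribute sets

### 5.1 A self-calibrating algorithm

Given $N$ records, let $N_v(u)$ be the number with $\mathrm{par}_v=u$. The *fitted network* $\hat Q$ uses the empirical conditional distributions $\hat q_v$ for $v\in F$, with empty rows filled arbitrarily, and the given tables elsewhere.

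To test overlap we use *thinning*. Its input is a distribution $R$ and capacities $c(v,u)\ge0$ for $v\in F$. Visit the nodes of $F$ in order. Whenever the current mass of a row exceeds its capacity, multiply the mass of every point in that row by the factor $1-y(v,u)$ that brings it down to the capacity. Put $y(v,u)=0$ for the other rows. The total mass removed is the *loss*. On an empirical distribution this is a reweighting of the sample.

**Algorithm FitInter.** Put $\eta=\varepsilon/32$, $\ell=\ln(32/\delta)$ and $W=\sum_{v\in F}(\min\{K_v,m\}+\ell)$.

1. For $j=1,2,\dots$, put $k=2^j$, $\ell_j=\ell+2\ln j$ and $N=\lceil10^5k(K+f\ell_j)/\eta\rceil$.
   - (a) Read $N$ new records and compute $\hat Q$ from them.
   - (b) Draw $N$ records from $\hat Q$. Let $\tilde Q$ be their empirical distribution.
   - (c) Thin $\tilde Q$ with capacities $kN_v(u)/(16N)$. If the loss is at most $\eta/16$, accept $k$ and go to step 2.
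2. Read $N=\lceil52k(W/\eta^2+K/\eta)\rceil$ new records and compute $\hat Q$ from them.
3. Read $T=\lceil4(m+\ell)/\eta^2\rceil$ new records and draw $T$ records from $\hat Q$. Return the $n$ sets that are most interesting for these two empirical distributions.

If $F=\emptyset$, only step 3 is run. No step requires exact inference in a network.

### 5.2 The guarantee

A *sampling operation* reads one record or draws one from a network.

**Theorem 1** *Let the graph, the set $F$, the given tables and $P$ be arbitrary, and let $\kappa=\kappa_{\varepsilon/2^{14}}$.*

*(a) The probability that FitInter stops with an incorrect output is at most $\delta$.*

*(b) If $\kappa<\infty$, FitInter stops with probability one. With probability at least $1-\delta$, its output is correct and the number of sampling operations is*
$$O\Big(\frac{m+L}{\varepsilon^2}+\frac{\kappa}{\varepsilon^2}\sum_{v\in F}\big(\min\{K_v,m\}+L\big)+\frac{\kappa}{\varepsilon}\big(K+f\ln\ln 4\kappa\big)\Big).\tag{1}$$

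*(c) If a finite bound $\bar\kappa\ge\kappa_0$ is known, step 1 may be replaced by $k=\bar\kappa$. The output is then correct with probability at least $1-\delta$. Bound (1) then holds on every run, with $\bar\kappa$ for $\kappa$ and without the $\ln\ln$ term.*

*The implied constants are absolute.*

Lemma 1 and part (c) give the following.

**Corollary 1** *Suppose that all nodes are fitted, the graph has no v-structure, and all $K_v\le K^*$. Then for every $P$,*
$$O\big(m(\min\{K^*,m\}+L)/\varepsilon^2+mK^*/\varepsilon\big)$$
*sampling operations suffice.*

For bounded tables this is $O(mL/\varepsilon^2)$. On these graphs the bound of Jaroszewicz et al. therefore holds even when no table is known.

## 6 Limits of discovery with estimated tables

An algorithm *solves* a class of instances *with $N$ records* if, on each instance, with probability at least $1-\delta$ it stops within $N$ records and is correct. All computation is free.

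**Theorem 2** *There are absolute constants $c,C>0$ with the following property. Let $m,K^*\ge C$, $\kappa\ge1$, $\varepsilon,\delta\le c$ and $n<2^{m/5}$. Consider the instances whose graph is a star directed away from its root, with all leaves fitted, all $K_v\le K^*$, and $\kappa_0\le\kappa$. Solving this class requires*
$$N\ge c\,\kappa m(\min\{K^*,m\}+L)/\varepsilon^2.$$
*If $\ln K^*\le c\sqrt m$, it also requires*
$$N\ge c\,\kappa mK^*/(\varepsilon\ln K^*).$$
*For $\kappa=1$ both bounds also hold with the root fitted.*

In this range of parameters, Theorem 1(c) and Corollary 1 are thus worst-case optimal up to a constant whenever $K^*\le m/\varepsilon$.

**Theorem 3** *Fix a graph and the domains. Let all nodes be fitted, $n=1$, $\varepsilon\le1/5$ and $\delta\le1/4$. The class of all distributions $P$ can be solved with some finite number of records if and only if the graph has no v-structure.*

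The negative half sharpens the example in Sect. 6.2 of Jaroszewicz et al. (2009), which concerns estimating one interestingness value. It shows that a data-dependent quantity such as $\kappa$ cannot be omitted from (1).

## 7 Conclusions

The guarantee for discovering interesting attribute sets survives estimation of the tables, provided the sample size may adapt to the data. In the leading term, a table costs at most of order $\kappa(m+L)/\varepsilon^2$ records, however large it is.

A factor $\log K^*$ in the lower-order term remains open, as does the need for the $\ln\ln$ term. Our results concern sample size only. The search in step 3 may take exponential time, and the constants have not been optimized.

## Appendix A: Proof of Theorem 1

We first analyze the fitted network. We then bound the number of observations, and finally prove correctness.

Three elementary facts are used throughout.

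**(E1)** For $a,b\ge0$ we have $a\le2b+2(\sqrt a-\sqrt b)^2$. Hence $\nu'(C)\le2\nu(C)+2H^2(\nu,\nu')$ for every event $C$.

**(E2)** A sum $S$ of independent $[0,1]$-valued variables satisfies $Ee^S\le e^{2ES}$ and $Ee^{-S}\le e^{-ES/2}$. So each of $S\le2ES+t$ and $S\ge ES/2-t$ fails with probability at most $e^{-t}$.

**(E3)** Suppose $Ee^{X_v}\le2^{K_v}$ for $v\in F'$, with arbitrary dependence. Then $\sum_{F'}X_v\le\sum_{F'}(K_v+t)$ except with probability $e^{-t}$. This follows by applying Hölder's and Markov's inequalities to $\exp(\sum X_v/|F'|)$.

### A.1 The fitted network is close to its linearization

A measure $\mu$ *respects* capacities $c$ if $\mu_v(u)\le c(v,u)$ for all fitted rows.

**Lemma 2** *Let thinning $R$ with capacities $c$ have loss $d$ and factors $1-y$. Put $\varphi(x)=1-\prod_{v\in F}(1-y(v,x_{\mathrm{par}_v}))$.*

*(i) $E_R\varphi=d$ and $\sum yc\le d$, where the sum is over fitted rows.*

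*(ii) If $R'$ is a distribution and $0\le\mu\le R'$ respects $c'$, then $1-|\mu|\ge E_{R'}\varphi-\sum yc'$.*

*(iii) If $0\le\mu\le R$ respects $c/2$, then $d\le2(1-|\mu|)$.*

*Proof* The thinned measure is $(1-\varphi)R$, and the mass removed at a row is at least $yc$. This gives (i). Since $\varphi\le\min\{1,\sum_vy(v,x_{\mathrm{par}_v})\}$, integrating separately against $R'-\mu$ and $\mu$ gives (ii). Taking $R'=R$ and $c'=c/2$ gives (iii). ∎

Let $d(k)$ be the loss when $Q$ is thinned with capacities $kP_v(u)$. By (iii),
$$d(k)\le2\alpha\qquad\text{whenever }k\ge2\kappa_\alpha.\tag2$$

**Lemma 3** *Let $\nu,\nu'$ be laws of a finite sequence of finite-valued variables, with transition probabilities $p_j$ and $p'_j\ll p_j$. Along a trajectory put $\Delta_j=p'_j/p_j-1$ and $D_j=\sqrt{p'_j/p_j}-1$, and let $\chi=E_\nu\sum D_j^2$. Then $H^2(\nu,\nu')\le13\chi$, and for every event $C$,*
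$$\Big|\nu'(C)-\nu(C)-E_\nu\Big[1_C\sum_j\Delta_j\Big]\Big|\le13\chi.$$

*Proof* Let $S=\sum D_j$, $V=\sum D_j^2$ and $S_+=\max\{S,0\}$. We claim that
$$\prod(1+D_j)\ge1+S-5V-S_+^2.\tag3$$
If all $D_j\ge-1/2$, then $\ln(1+D_j)\ge D_j-D_j^2$, so the product is at least $e^{S-V}\ge1+S-V$. Otherwise $V>1/4$, while $1+S-S_+^2\le5/4$, so the right side of (3) is negative.

Under $\nu$, the variable $\Delta_j=2D_j+D_j^2$ has conditional mean zero. Thus $D_j$ has nonpositive conditional mean, and $ES=-\chi/2$. Also, $S$ is at most the martingale $\sum(D_j-E[D_j\mid\text{past}])$, so $ES_+^2\le\chi$. Taking expectations in (3) gives
$$H^2=2-2E\prod(1+D_j)\le13\chi.$$

Since $z^2\ge2z-1$, inequality (3) also gives
$$\nu'/\nu\ge1+\sum\Delta_j-11V-2S_+^2.$$
Integrating over $C$ proves one side of the last claim. Integrating over its complement proves the other, because $E\sum\Delta_j=0$. ∎

Now fix a sample of $N$ records. Call a fitted row *short* if $N_v(u)\le NP_v(u)/2$. Define
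$$X_v=\frac N8\sum_{u\text{ short}}P_v(u)+\frac12\sum_uN_v(u)\,H^2\big(\hat q_v(\cdot|u),q_v(\cdot|u)\big),\qquad X=\sum_{v\in F}X_v.$$

**Lemma 4** *$Ee^{X_v}\le2^{K_v}$.*

*Proof* Let $\hat p$ be the empirical distribution of $b$ independent draws from a distribution $p$ on $r$ points. Agrawal (2020, Theorem I.3) proves that
$$Ee^{t\,\mathrm{KL}(\hat p\|p)}\le(1-t/b)^{-(r-1)}\qquad(0\le t<b).$$
Condition on the values of $\mathrm{par}_v$ in all records. The rows of $v$ are then independent. Taking $t=b/2$ and using $H^2\le\mathrm{KL}$, the second term of $X_v$ contributes a factor of at most $2^{K_v-s_v}$.

By Chernoff's bound, a given set $U$ is the set of short rows of $v$ with probability at most $e^{-NP_v(U)/8}$. Summing over $U$ bounds the remaining factor by $2^{s_v}$. ∎

Fix $k\ge1$ and thin $Q$ with capacities $kP_v(u)$. This gives $y$, $\varphi$, $d=d(k)$ and $\mu=(1-\varphi)Q$, none of which depends on the sample.

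Define a process $\nu$ that generates $x_1,\dots,x_m$ from the tables $q_v$. Just before a fitted $x_v$ is drawn, a live trajectory is *killed* with probability $y(v,x_{\mathrm{par}_v})$. Killing only sets a flag, and generation continues. Thus $x\sim Q$, killing has probability $d$, and
$$w_v(u):=\nu(\text{alive when }x_v\text{ is drawn},\ \mathrm{par}_v=u)\le kP_v(u).$$

Let $\nu'$ be the same process, except that live trajectories use $\hat q_v$ at fitted rows that are not short. Almost surely Lemma 3 applies to $\nu,\nu'$. Let $\Delta_v,D_v$ refer to the drawing of $x_v$, and put
$$\Lambda_v(C)=E_\nu[1_C\Delta_v],\qquad\lambda=2k/N,\qquad\rho=52kX/N.$$
Rows that are not short satisfy $w_v(u)\le\lambda N_v(u)$. Therefore
$$\chi_v:=E_\nu D_v^2\le2\lambda X_v,\qquad13\chi\le\rho.\tag4$$

**Lemma 5** *Almost surely:*

*(i) $|\hat Q(C)-Q(C)-\sum_{v\in F}\Lambda_v(C)|\le2d+5\rho$ for all $C\subseteq\mathrm{Dom}(Z)$;*

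*(ii) $E_{\hat Q}\varphi\ge d/2-2\rho$;*

*(iii) the measure $\min\{\hat Q,2\mu\}$ has mass at least $1-2d-6\rho$.*

*Proof* Let $B$ be the event that some value is drawn at a short row while the trajectory is alive. Then $\nu(B)\le8kX/N\le\rho$. By Lemma 3, (4) and (E1),
$$\nu'(\text{killed or }B)\le2d+4\rho.\tag5$$
Let $\nu''$ use the tables of $\hat Q$ throughout, with the same killing rule. The processes $\nu'$ and $\nu''$ can be coupled to agree until killing or $B$ occurs. So $|\hat Q(C)-\nu'(C)|\le2d+4\rho$, and Lemma 3 gives (i).

The same coupling and (E1) give
$$E_{\hat Q}\varphi=\nu''(\text{killed})\ge\nu'(\text{killed, not }B)\ge(d-\rho)/2-\rho,$$
which proves (ii).

A trajectory that avoids killing and $B$ is determined by $x$. On it, $\nu'=\nu''\le\hat Q(x)$ and $\nu=\mu(x)$. By (E1), $\min\{\nu',2\nu\}\ge\nu'-2(\sqrt{\nu'}-\sqrt\nu)^2$. Summing over these trajectories and using (5) gives (iii). ∎

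### A.2 FitInter stops after few observations

**Lemma 6** *If round $j$ is run, each of the following holds except with probability $3e^{-\ell_j}$.*

*(i) If $d(k)>\eta$, the round rejects.*

*(ii) If $k\ge512\kappa$, the round accepts.*

*Proof* Put $\tau=k(K+f\ell_j)/N\le10^{-5}\eta$ and $c(v,u)=kN_v(u)/(16N)$. By Lemma 4 and (E3), except with probability $e^{-\ell_j}$ we have $kX/N\le\tau$, and so $\rho\le52\tau$. Each part uses two further bounds with the same failure probability.

(i) By Lemma 5(ii) and (E2), $E_{\tilde Q}\varphi\ge d/4-53\tau$. The function $\sum_vy(v,x_{\mathrm{par}_v})$ takes values in $[0,f]$, and its $P$-mean is at most $d/k$ by Lemma 2(i). Applying (E2) to the data gives
$$\sum yc\le\frac k{16}\Big(\frac{2d}k+\frac{f\ell_j}N\Big)\le\frac d8+\tau.$$
The thinned version of $\tilde Q$ respects $c$. By Lemma 2(ii), the observed loss is at least $d/8-54\tau>\eta/16$.

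(ii) Put $k'=k/256\ge2\kappa$. Since $\varepsilon/2^{14}=\eta/512$, (2) gives $d(k')\le\eta/256$. Lemma 5(iii) at level $k'$ provides $\hat\mu\le\hat Q$ with
$$1-|\hat\mu|\le\eta/128+312\tau,\qquad\hat\mu_v(u)\le2k'P_v(u).$$
Condition on the data, and mark each drawn record $x$ independently with probability $\hat\mu(x)/\hat Q(x)$. We delete mass from $\tilde Q$ in three steps.

First delete the unmarked records. By (E2), their mass is at most $\eta/64+625\tau$.

Next let $a_v(u)$ count the marked records in a row, and put
$$O_v=\sum_u\big(a_v(u)-4k'NP_v(u)\big)_+=\max_U\big(a_v(U)-4k'NP_v(U)\big).$$
By (E2), $Ee^{O_v}\le2^{s_v}$. By (E3), deleting these excesses, fractionally if necessary, costs mass at most $\tau$.

Finally delete everything left in short rows. This costs at most $4k'\cdot8X/N\le\tau$.

Every other row now has mass at most $4k'P_v(u)\le8k'N_v(u)/N=c(v,u)/2$. By Lemma 2(iii), the observed loss is at most $2(\eta/64+627\tau)\le\eta/16$. ∎

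The two premises are exclusive by (2), and $\sum_j3e^{-\ell_j}\le5e^{-\ell}$. So, except with probability $5e^{-\ell}$, any accepted $k$ has $d(k)\le\eta$, and if $\kappa<\infty$ some $k\le1024\kappa$ is accepted.

The round sizes grow geometrically. On this event step 1 therefore uses
$$O\big(\kappa(K+fL+f\ln\ln4\kappa)/\varepsilon\big)$$
operations, and adding steps 2 and 3 gives (1). If $\kappa<\infty$, the rejection probability of round $j$ tends to zero, so the algorithm stops almost surely.

In the variant of part (c), no row exceeds its capacity, so $d(k)=0$. The sample sizes are then fixed in advance and satisfy the stated bound.

### A.3 FitInter returns a correct collection

**Lemma 7** *For every distribution $R$ on $\mathrm{Dom}(Z)$ there is a family $\mathcal B$ of events, depending only on $R$ and $\eta$, with these properties.*

*(i) A distribution within $\alpha$ of $R$ on every member of $\mathcal B$ is within $\alpha+\eta$ of $R$ on every itemset.*

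*(ii) Let $0<\beta\le\eta^2/(4(m+\ell))$. Suppose random variables $\xi(C)$ satisfy $Ee^{\theta\xi(C)}\le e^{\theta^2\beta R(C)}$ for $|\theta|\le1/\beta$. Then $\max_{C\in\mathcal B}|\xi(C)|\le\eta$ except with probability $8e^{-\ell}$.*

*Proof* For each $I$, start from the partition into events $\{I=\mathbf i\}$. Merge two blocks of mass at most $\eta/2$ for as long as possible. At most $1+2/\eta$ blocks remain, and each is a single itemset or has mass at most $\eta$. Let $\mathcal B$ consist of these blocks, over all $I$. An itemset inside a merged block has probability at most $\alpha+\eta$ under both distributions, which proves (i).

For (ii), put $M=m+\ell$ and $p=\max\{R(C),\eta\}$. Taking $\theta=\pm\eta/(2\beta p)$ gives
$$\Pr(|\xi(C)|>\eta)\le2e^{-M/p}\le2pe^{-M}.$$
For each $I$ the numbers $p$ sum to at most $4$. The total probability is at most $8\cdot2^me^{-M}\le8e^{-\ell}$. ∎

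We will verify the hypothesis of (ii) using $e^z\le1+z+z^2$ for $|z|\le1$. This shows that a sum $\xi$ of independent centered terms, each bounded in absolute value by $\lambda$, satisfies
$$Ee^{\theta\xi}\le e^{\theta^2\mathrm{Var}\,\xi}\qquad(|\theta|\le1/\lambda).\tag6$$

**Lemma 8** *If $d(k)\le\eta$, then except with probability $10e^{-\ell}$ the network $\hat Q$ of step 2 is within $10\eta$ of $Q$ on every itemset.*

*Proof* By Lemma 4 and (E3), $X\le K+f\ell\le K+W$ except with probability $e^{-\ell}$. In that case $\rho\le\eta$.

For an event $C$, let
$$G_v=Q(C\mid x_1,\dots,x_v)-Q(C\mid x_1,\dots,x_{v-1}),\qquad\sigma_v^2=E_QG_v^2.$$
These are martingale differences, so $|G_v|\le1$ and $\sum\sigma_v^2\le Q(C)$. Killing does not affect later values under $\nu$, and $\Delta_v$ has conditional mean zero. Hence $\Lambda_v(C)=E_\nu[G_v\Delta_v]$.

*Small tables.* Let $F_0=\{v\in F:K_v\le m\}$ and $\chi'=\sum_{F_0}\chi_v$. By (4) and (E3), $\chi'\le2\lambda W\le\eta^2/13$ except with probability $e^{-\ell}$. Since $\Delta_v=2D_v+D_v^2$, the Cauchy–Schwarz inequality then gives, for all $C$,
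$$\sum_{F_0}|\Lambda_v(C)|\le\sum_{F_0}\big(2\sigma_v\sqrt{\chi_v}+\chi_v\big)\le2\sqrt{\chi'}+\chi'\le\eta.$$

*Large tables.* Let $F_1=F\setminus F_0$, and suppose $f_1=|F_1|>0$. For $v\in F_1$ define
$$g(u,a)=E_\nu[G_v\mid\text{alive when }x_v\text{ is drawn},\ \mathrm{par}_v=u,\ x_v=a],$$
with $g=0$ on null events. This function does not depend on the sample. It satisfies
$$|g|\le1,\qquad\sum_aq_v(a|u)g(u,a)=0,\qquad\sum_{u,a}w_v(u)q_v(a|u)g(u,a)^2\le\sigma_v^2,$$
the last by Jensen's inequality. If record $i$ has $\mathrm{par}_v=u_i$ and $A_v=a_i$, then
$$\Lambda_v(C)=\sum_{i:\ u_i\text{ not short}}\frac{w_v(u_i)}{N_v(u_i)}\,g(u_i,a_i).$$
Given all the $u_i$, the terms are independent, centered and bounded by $\lambda$, with total variance at most $\lambda\sigma_v^2$. By (6), and then Hölder's inequality across nodes,
$$E\exp\Big(\theta\sum_{F_1}\Lambda_v(C)\Big)\le\prod_{F_1}\exp(\theta^2f_1^2\lambda\sigma_v^2)^{1/f_1}\le e^{\theta^2f_1\lambda Q(C)}$$
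for $|\theta|\le1/(f_1\lambda)$. Since $W\ge f_1(m+\ell)$, we have $f_1\lambda\le\eta^2/(26(m+\ell))$. Lemma 7(ii) with $R=Q$ bounds this sum by $\eta$ on $\mathcal B$, except with probability $8e^{-\ell}$.

Lemma 5(i) now gives $|\hat Q-Q|\le2\eta+5\eta+\eta+\eta$ on $\mathcal B$. Lemma 7(i) completes the proof. ∎

Steps 2 and 3 use new records, so we may condition on the accepted $k$. By (6), the errors of empirical frequencies from $T$ draws satisfy Lemma 7(ii) with $\beta=1/T$. Thus each sample in step 3 is within $2\eta$ of its source on all itemsets, except with probability $8e^{-\ell}$.

With Lemma 8, every interestingness value is estimated within $14\eta<\varepsilon/2$, so the $n$ highest estimates form a correct collection. The total failure probability is at most $(5+10+16)e^{-\ell}<\delta$. This proves Theorem 1. ∎

## Appendix B: Proofs of Theorems 2 and 3

An algorithm that solves a class with $N$ records can be cut off after $N$ records. We may therefore assume that it reads exactly $N$ and errs with probability at most $\delta$. The standard testing inequalities below can be found in Tsybakov (2009).

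### B.1 A family of stars

Let $r=\lfloor m/2\rfloor\ge100$, $\omega\le1/100$, $b\in[0,1/2]$ and $1\le s\le K^*/8$.

The root has ten *common* values, *rare* values $1,\dots,s$, and *twins* $1',\dots,s'$. Their probabilities are as follows.

| | each common value | $h$ | $h'$ |
|---|---|---|---|
| $Q$ | $(1-\omega)/10$ | $\omega/s$ | $0$ |
| $P$ | $(1-\omega)/10$ | $\omega/(\kappa s)$ | $(1-1/\kappa)\omega/s$ |

Thus $\kappa_0=\kappa$. For $\kappa=1$ the two lines agree, so the root may be fitted as well. All leaves are binary, so each table has at most $2(2s+10)\le K^*$ entries. There are three kinds of leaves.

- *Selectors.* The set $\{1,\dots,s\}$ is partitioned into at most $m/4$ groups. The selector of a group equals 1 exactly when the root is $h$ or $h'$ for some $h$ in the group.
- *Signals* $Y_1,\dots,Y_r$. Given a common value, they are all 1 with probability $1/r$ and otherwise all 0. Given $h$ they have law $\pi_{p_h}$, and given a twin they have law $\pi_{3/r}$.
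- *Constants.* The remaining leaves, at least $m/5$ in number, are always 0.

For $p\in[2/r,1/8]$, the law $\pi_p$ gives probability $b$ to the zero vector and $z=(rp-1+b)/(r-1)$ to the all-ones vector. It spreads the rest uniformly over the unit vectors. Each coordinate has mean $p$. Moreover $p/2\le z\le1/4$, and $\pi_p$ is affine in $p$. Hence, for any $p_0$ in the same range, there is a function $\psi$ not depending on $p$ with
$$\frac{\pi_p}{\pi_{p_0}}=1+(p-p_0)\psi,\qquad E_{\pi_{p_0}}\psi=0,\qquad E_{\pi_{p_0}}\psi^2\le\Big(\frac r{r-1}\Big)^2\Big(\frac2{p_0}+4\Big)\le\frac3{p_0}.\tag7$$

Put $\zeta(p)=(1-p)^r$. For an attribute set $I$, let $U(I)$ be the union of the groups whose selectors lie in $I$. For a union of groups $U$, let
$$\Gamma(U)=\frac\omega s\sum_{h\in U}(\zeta(p_h)-b).$$

**Lemma 9** *Every set $I$ in a correct output satisfies $\Gamma(U(I))\ge\max_U\Gamma(U)-\varepsilon$.*

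*Proof* An itemset that fixes the root, or gives some leaf the value 1, has probability at most $1/10$ under both $P$ and $Q$. An all-zero itemset of leaves has $Q-P\le1/r+\omega$. If it contains no signal, then $|P-Q|\le\omega$.

It remains to consider $P-Q$ on an all-zero itemset with $j\ge1$ signals. The common values contribute
$$(1-\omega)\big(1-1/r-(1-1/r)^j\big).$$
Adding a signal raises this by at least $(1-\omega)/(4r)$, and lowers the contribution of the other values by at most $\omega/r$. The difference is therefore largest at $j=r$, where it equals
$$(1-\omega)\big(1-1/r-(1-1/r)^r\big)+\frac\omega s\sum_{h\notin U(I)}(b-\zeta(p_h))\ \ge\ 0.6.$$

So $\mathcal I(I)$ is at most this expression, which is $\Gamma(U(I))$ plus a term independent of $I$. Equality holds if $I$ contains all signals and omits the root. Constants can be added freely, so there are more than $n$ optimal sets. One of them lies outside the output, and Definition 1 gives the claim. ∎

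### B.2 The leading term is necessary

Take $\omega=1/100$, $s=\lfloor\min\{m/4,K^*/8\}\rfloor$, singleton groups, and $b=\zeta(3/r)$. Let $p_h=(3\pm\gamma)/r$, where $\gamma=10^5\varepsilon\le1$.

The derivative of $x\mapsto\zeta(x/r)$ is at most $-1/100$ on $[2,4]$. Thus $|\zeta(p_h)-b|\ge\gamma/100$, and the optimal $U$ is the set of minus signs. Each misplaced $h$ lowers $\Gamma$ by at least $10\varepsilon/s$. By Lemma 9, a correct output reveals all but at most $s/10$ signs.

By (7) and $\mathrm{KL}\le\chi^2$, two instances differing in one sign have divergence at most
$$\frac\omega{\kappa s}\Big(\frac{2\gamma}r\Big)^2\frac{3r}2=\frac{6\omega\gamma^2}{\kappa sr}$$
per record. If $N$ times this quantity were below $1/2$, Pinsker's inequality would put all such pairs of samples at total variation distance below $1/2$. Under uniformly random signs, each sign would then be missed with probability above $1/4$ (Assouad's argument). But the expected fraction missed is at most $1/10+\delta<1/4$. Hence $N=\Omega(\kappa sr/\varepsilon^2)$.

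A correct output also distinguishes all plus signs from all minus signs. These instances have divergence at most $6\omega\gamma^2/(\kappa r)$ per record. By the Bretagnolle–Huber inequality, a test with both errors at most $\delta$ needs total divergence at least $\ln(1/(4\delta))$. Hence $N=\Omega(\kappa rL/\varepsilon^2)$. The two bounds together prove the first claim of Theorem 2.

### B.3 The table size is necessary up to a logarithm

Take $s=\lfloor K^*/8\rfloor$, a single group, and $\omega=800\varepsilon$. Put $J=\lceil\log_2s\rceil$, $M=500J^2$ and $p_0=M/r$. The hypotheses ensure that $\omega\le1/100$ and $p_0\le1/8$.

No polynomial of degree at most $J$ approximates $\zeta(x/r)$ within $1/200$ on $[2,M]$. Such a polynomial would be bounded by 1 and would have slope of magnitude at least $1/200$ somewhere in $[2,4]$. Markov's polynomial inequality bounds its slope by $2J^2/(M-2)<1/200$.

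By the duality between uniform approximation and signed measures annihilating polynomials, there are probability measures $\alpha_0,\alpha_1$ on $[2/r,p_0]$ with equal first $J$ moments and
$$E_{\alpha_1}\zeta-E_{\alpha_0}\zeta\ge1/100.$$
Let $b$ be the midpoint of these two means, so that $b\le e^{-2}$.

Under hypothesis $i$, draw the $p_h$ independently from $\alpha_i$. For large $s$, Chebyshev's inequality shows that with probability at least $0.9$ the average of $\zeta(p_h)-b$ has magnitude at least $1/400$ and a sign that identifies $i$. The wrong choice of $U$ then costs at least $2\varepsilon$. By Lemma 9, the algorithm identifies $i$ with probability at least $0.9-\delta\ge0.8$.

We now bound the distance between the two sample laws. The root values have the same law under both hypotheses, so condition on them. The blocks of records with a given rare value $h$ are independent, and all other records have the same law under both hypotheses.

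A block of $t$ records has density $E_{\alpha_i}\prod_{l\le t}(1+(p-p_0)\psi_l)$ with respect to $\pi_{p_0}^{\otimes t}$, where $\psi_l$ is $\psi$ evaluated at record $l$. Products of the $\psi_l$ over distinct index sets are orthogonal, and the coefficients of degree at most $J$ agree. Using $|p-p_0|\le p_0$, (7) and the Cauchy–Schwarz inequality, the total variation distance for the block satisfies
$$\mathrm{TV}^2\le\sum_{j>J}\binom tj(3p_0)^j.$$
The count $t$ is binomial with mean $a=N\omega/(\kappa s)$, so $E\binom tj\le(ea/j)^j$.

Suppose that $3ep_0a\le J/16$. Then $E\,\mathrm{TV}^2\le16^{-J}$, and the distance between the full sample laws is at most $s4^{-J}\le1/s$. This contradicts success probability $0.8$. Therefore
$$N>\frac{J\kappa s}{48e\,p_0\,\omega}=\Omega\Big(\frac{\kappa sr}{\varepsilon J}\Big),$$
which completes the proof of Theorem 2. ∎

### B.4 A v-structure rules out a uniform bound

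If there is no v-structure, Corollary 1 gives a finite bound.

Otherwise let $A\to Y\leftarrow B$ be one, and make all other attributes constant. For $0<a<1/20$, give $AB$ the values $00$ and $11$ with probability $a$ each, and $01$ and $10$ with probability $1/2-a$ each. In the first instance $Y=0$. In the second, $Y=1$ exactly when $A=B$, and $Y=0$ otherwise.

In both instances, $Q$ makes $A$ and $B$ independent and uniform, keeps $Y$ the same function of them, and keeps the constants. Every set containing $A$ and $B$ has interestingness $1/4-a>\varepsilon$.

In the first instance all other sets have interestingness 0, so a correct answer contains both $A$ and $B$. In the second, $\mathcal I(Y)=1/2-2a$, so a correct answer does not contain both. The two laws of $N$ records are within $2aN$ in total variation. Hence $2aN\ge1-2\delta$, which fails for small $a$. This proves Theorem 3. ∎

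## References

- Agrawal R (2020) Finite-sample concentration of the multinomial in relative entropy. IEEE Trans Inf Theory. arXiv:1904.02291
- Bhattacharyya A, Gayen S, Price E, Vinodchandran NV (2021) Near-optimal learning of tree-structured distributions by Chow-Liu. STOC. arXiv:2011.04144
- Crump RK, Hotz VJ, Imbens GW, Mitnik OA (2009) Dealing with limited overlap in estimation of average treatment effects. Biometrika 96
- Dasgupta S (1997) The sample complexity of learning fixed-structure Bayesian networks. Mach Learn 29:165–180
- Foster DJ, Han Y, Qian J, Rakhlin A (2024) Online estimation via offline estimation: an information-theoretic framework. NeurIPS
- Jaroszewicz S, Scheffer T (2005) Fast discovery of unexpected patterns in data, relative to a Bayesian network. KDD
- Jaroszewicz S, Scheffer T, Simovici DA (2009) Scalable pattern mining with Bayesian networks as background knowledge. Data Min Knowl Disc. doi:10.1007/s10618-008-0102-5
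- Jayram TS (2009) Hellinger strikes back: a note on the multi-party information complexity of AND. APPROX-RANDOM
- Lauritzen SL (1996) Graphical models. Oxford University Press
- Lepski O, Nemirovski A, Spokoiny V (1999) On estimation of the $L_r$ norm of a regression function. Probab Theory Relat Fields 113
- Němeček J, Kozdoba M, Kryvoviaz I, Pevný T, Mareček J (2025) Bias detection via maximum subgroup discrepancy. arXiv:2502.02221
- Pellegrina L, Cousins C, Vandin F, Riondato M (2020) MCRapper: Monte-Carlo Rademacher averages for poset families and approximate pattern mining. arXiv:2006.09085
- Riondato M, Upfal E (2014) Efficient discovery of association rules and frequent itemsets through sampling with tight performance guarantees. ACM TKDD. arXiv:1111.6937
- Tsybakov AB (2009) Introduction to nonparametric estimation. Springer
- Van Allen T, Greiner R, Hooper P (2001) Bayesian error-bars for belief net inference. UAI
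- Wu Y, Yang P (2016) Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans Inf Theory 62
- Zeng Z, Balakrishnan S, Han Y, Kennedy EH (2024) Causal inference with high-dimensional discrete covariates. arXiv:2405.00118
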